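\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\Eb}{\mathsf{Eb}}
\newcommand{\XX}{\boldsymbol{X}}
\newcommand{\YY}{\boldsymbol{Y}}
\newcommand{\ZZ}{\boldsymbol{Z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{All or Nothing:\\ Which Truth Discovery Algorithms Can Empirical Bayes Improve?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A truth discovery algorithm aggregates the answers of several workers to several numerical questions. Ben Shabat, Meir and Azriel proposed following any such algorithm with an Empirical Bayes step. We ask when a second step can be guaranteed to do no harm if the workers' error distributions are completely unknown. For weighted L-statistics, which include weighted means, medians and trimmed means, the answer is all or nothing.
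If the rule is a weighted quantile, every algorithm that is never worse coincides with it on all rational data, however many questions there are. In this sense the median of an odd crowd is immune to Stein's paradox.
Every other rule is dominated by an Empirical Bayes step once there are four questions. Moreover, there is an algorithm that is never worse than the rule and whose risk per question converges, under identifiability conditions, to that of an oracle who knows the prior and all the error distributions.
Both improvability and immunity also occur among algorithms that estimate the workers' competence.
\end{abstract}

\section{Introduction}
\citet{galton} summarized 787 guesses of the weight of an ox by their median, and a reader promptly wrote in to ask about the mean \citep{hooker}. The choice between the two is usually discussed in terms of efficiency and robustness. It has another consequence when the same crowd is shown a whole herd.

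With many quantities to estimate, Stein's paradox suggests pulling the separate estimates toward one another \citep{stein,js}. \citet{bma} brought this idea to \emph{truth discovery} (TD): run any aggregation algorithm, then apply an Empirical Bayes Estimator (EBE) to its output. They proved that this improves the optimally weighted mean of Gaussian workers whose competence is known. For a general algorithm and general noise they gave an exact condition for improvement. That condition involves expectations under the unknown distribution, and in their experiments the second step sometimes helped and sometimes hurt. This leaves the following question.

\medskip
\noindent\textbf{Which TD algorithms admit a second step that sometimes helps and never hurts, whatever the true answers and the workers' error distributions may be?}
\medskip

For a fixed noise distribution, Stein's paradox is close to universal \citep{brown66}. One might therefore expect every algorithm to admit such a step, apart from those that copy a single worker. This is false, and Galton's own rule is a counterexample.

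Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:known} answers the question for all weighted L-statistics:
\begin{itemize}
\item A weighted quantile admits no improvement of any form on rational data (Theorem~\ref{thm:nothing}).
\item Every other rule is dominated by an EBE with a suitable variance estimator, given at least four questions (Theorem~\ref{thm:step}).
\item For those rules the guarantee has no asymptotic cost. One can be never worse than the rule and still converge to the oracle Bayes risk (Theorem~\ref{thm:all}).
\end{itemize}
Thus the median of 787 workers cannot be improved, while the median of 788, which averages two answers, can. The rules that cannot be improved are exactly the strategyproof members of the class.

Section~\ref{sec:unknown} treats algorithms that estimate competence from the data. Iteratively reweighted means can be improved, and a family of reweighted medians cannot. We then discuss related work. Proofs are in the appendix.

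\section{Preliminaries}\label{sec:prelim}
There are $n\ge2$ workers and $m$ questions. A matrix $\XX\in\R^{n\times m}$ has rows $X_{i\bullet}$ and columns $X_{\bullet j}$. For $t\in\R^m$, the matrix $\XX+t$ is obtained by adding $t$ to every row, and $Pt:=t-\bar t\,\vec1$, where $\bar t$ is the mean of $t$. Norms are Euclidean unless marked.

\subsection{Model and Notation}
\paragraph{Noise Model} We observe $\XX=\ZZ+\mu$, where $\mu\in\R^m$ is the ground truth. The errors $Z_{ij}$ are independent, and $Z_{ij}\sim F_i$. The distributions $F=(F_1,\dots,F_n)$ are unknown and are only required to have finite variance. Workers may be biased, skewed or discrete.

\paragraph{Algorithms} An algorithm is a measurable map $\A:\R^{n\times m}\to\R^m$. It is \emph{equivariant} if $\A(\XX+t)=\A(\XX)+t$ and permuting the questions permutes its output in the same way. A statistic is \emph{invariant} if it is unchanged by both operations. The matrix of \emph{residuals} is $\XX^\circ:=\XX-\A(\XX)$.

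\paragraph{Evaluation} The risk is $\Risk_{\mu,F}(\A):=E\|\A(\XX)-\mu\|^2$. An algorithm $\B$ is \emph{safe} for $\A$ if
\[
\Risk_{\mu,F}(\B)\le\Risk_{\mu,F}(\A)\qquad\text{for all $\mu$ and all $F$.}
\]
It \emph{dominates} $\A$ if, in addition, the inequality is sometimes strict.

\subsection{Weighted L-Statistics}
Let $w_1,\dots,w_n\ge0$ sum to one, and write $w(S)=\sum_{i\in S}w_i$. Let $J:[0,1]\to[0,1]$ be nondecreasing with $J(0)=0$ and $J(1)=1$, and put $\nu(S):=J(w(S))$. Given answers $x\in\R^n$ to one question, sort them as $x_{i_1}\ge\dots\ge x_{i_n}$, let $S_k=\{i_1,\dots,i_k\}$, and define
\begin{equation}\label{eq:L}
a(x):=\sum_{k=1}^n\big(\nu(S_k)-\nu(S_{k-1})\big)\,x_{i_k}.
\end{equation}
The order of tied answers does not matter. A \emph{weighted L-statistic} is the algorithm that applies $a$ to every column. The choice $J(t)=t$ gives the weighted means. Other choices give medians, trimmed and Winsorized means, and the midrange.

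The rule is a \emph{weighted quantile} if $\nu$ takes only the values $0$ and $1$. It then returns the first answer at which the accumulated weight crosses a threshold.

\subsection{The Empirical Bayes Estimator (EBE)}
Given a variance estimator $\psi$, the second step of \citet{bma}, following \citet{em}, returns
\begin{equation}\label{eq:EBE}
\A(\XX)-\frac{(m-3)\,\psi(\XX)}{\|y\|^2}\,y,\qquad y=P\A(\XX).
\end{equation}

\section{Known Competence}\label{sec:known}
In this section the weights $w$ are fixed in advance. They express what the user believes about the workers, and no result requires these beliefs to be correct.

\subsection{Weighted Quantiles}
Suppose that three workers each err by $\pm1$ with probability $\epsilon$ and are otherwise exact. Their median has risk $O(\epsilon^2)$. With probability of order $\epsilon$ there is a single wrong answer, and the median is then exact. If $m>3$, $\mu$ is not constant, and $\psi$ is positive whenever the workers disagree, then \eqref{eq:EBE} spoils this exact output. The ratio of the two risks therefore tends to infinity as $\epsilon\to0$.

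One could try to repair this by shrinking only when the disagreement is extensive. No repair works.

\begin{theorem}\label{thm:nothing}
Let $\A$ be a weighted quantile and $m\ge1$. Let $\B$ be any algorithm that differs from $\A$ on some rational matrix. Then there are a rational $\mu$ and distributions $F_i$, each supported on finitely many rationals, such that
\[
\Risk_{\mu,F}(\B)>\Risk_{\mu,F}(\A).
\]
If $\A$ is the median of an odd number of workers, the $F_i$ can be taken identical and symmetric about zero.
\end{theorem}

The proof is in Appendix~\ref{pf:nothing}. In words, a weighted quantile is admissible when answers are rational numbers. For real answers, a safe $\B$ must equal $\A$ wherever $\B$ is continuous. So if $\B$ is continuous almost everywhere, it gains nothing under any noise that has a density. The theorem does not address algorithms that differ from $\A$ only at irrational points of discontinuity.

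\subsection{All Other Rules}
The example shows that disagreement among the workers need not be evidence that the algorithm has erred. We need a statistic that does provide such evidence.

A \emph{shuffle} of $\ZZ$ permutes the entries of each row separately, and the \emph{orbit} of $\ZZ$ is the set of its shuffles. Shuffling preserves the distribution of the noise. For an equivariant algorithm $\A$ define
\[
\rho(\ZZ)=\|P\A(\ZZ)\|,\qquad r(\ZZ)=\max_{i,l}\|P(Z_{i\bullet}-Z_{l\bullet})\|,\qquad s(\ZZ)=\max_i\|PZ_{i\bullet}\|.
\]
These measure the algorithm's error, the disagreement, and the noise. The statistic $r$ is invariant, hence observable. The quantity $s$ is constant on orbits, and $r\le2s$.

\begin{definition}\label{def:gauge}
An invariant statistic $q$ with $0\le q\le r$ is a \emph{gauge} for $\A$ if there is a constant $C\ge1$ such that $\rho\le Cs$ and the following hold on every orbit $\cO$ on which $q$ is not identically zero. Write $\bar q=\max_\cO q$ and $\lambda=\max_\cO q/r$, with $0/0=0$.
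\begin{enumerate}
\item[(G1)] Some member of $\cO$ has $q\ge\bar q/C$ and $\rho\ge\bar q/C$.
\item[(G2)] If some member of $\cO$ has $q>0$ and $r\le s/C$, then some member has $q\ge\lambda s/C$ and $\rho\ge s/C$.
\end{enumerate}
\end{definition}

Condition (G1) pays for shrinking an output that was already correct. Condition (G2) pays for the cases in which all workers make the same large mistake, so that the mistake cannot be seen.

\begin{algorithm}[ht]
\caption{$\Eb_\A^q$ with constants $c,K>0$}\label{alg:eb}
\KwIn{Dataset $\XX\in\R^{n\times m}$}
\lIf{$q(\XX)=0$}{\Return $\A(\XX)$}
$y\gets P\A(\XX)$\;
$v\gets\sqrt{\|y\|^2+r(\XX)^2}$\;
\Return $\A(\XX)-\dfrac{c\,q(\XX)^2}{v\,(v+Kr(\XX))}\,y$\;
\end{algorithm}

Algorithm~\ref{alg:eb} is the EBE \eqref{eq:EBE} with $\psi=cq^2\|y\|^2/\big((m-3)v(v+Kr)\big)$. Its correction has norm at most $cq/K$, so it is continuous whenever $\A$ and $q$ are.

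\begin{proposition}\label{prop:gauge}
Let $m\ge4$, and let $q$ be a gauge for an equivariant algorithm $\A$. There are $c,K,c_1>0$, depending only on $m$, $n$ and $C$, such that for all $\mu$ and $F$,
\[
\Risk_{\mu,F}(\Eb_\A^q)\le\Risk_{\mu,F}(\A)-c_1E\big[q^4/v^2\big].
\]
\end{proposition}

The proof, with explicit $c$ and $K$, is in Appendix~\ref{pf:gauge}. For a robust rule such as a trimmed mean, $r$ is not a gauge, because the rule can be exact on a whole orbit on which the workers disagree. The main work is to construct a nonzero gauge.

\begin{theorem}\label{thm:step}
Let $\A$ be a weighted L-statistic that is not a weighted quantile, and let $m\ge4$. Then $\A$ has a continuous gauge $q$ for which $\Eb_\A^q$ dominates $\A$. The improvement is strict at every $\mu$ whenever the supports of $F_1,\dots,F_n$ have two points in common.
\end{theorem}

The construction (Appendix~\ref{pf:step}) uses a coalition $S$ with $0<\nu(S)<1$. When $S$ answers above everybody else, the rule averages two independent groups of workers, and the gauge detects variation in the distance between these groups.

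The condition for strictness holds for Gaussian workers. It also holds for the discrete distributions used to prove Theorem~\ref{thm:nothing}, so discreteness alone does not explain the immunity of quantiles.

Call a rule \emph{manipulable} if, on some input, a worker can bring the aggregate strictly closer to her own answer by reporting a different one.

\begin{corollary}\label{cor:dichotomy}
For a weighted L-statistic $\A$ and $m\ge4$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\A$ is dominated by a continuous algorithm;
\item[(ii)] $\A$ is dominated by some algorithm when truths and errors are restricted to the rationals;
\item[(iii)] $\A$ is not a weighted quantile;
\item[(iv)] $\A$ is manipulable.
\end{enumerate}
\end{corollary}
\begin{proof}
Theorems~\ref{thm:nothing} and~\ref{thm:step} give the equivalence of (i)--(iii). Under a weighted quantile, a worker above the outcome cannot raise it and a worker below cannot lower it \citep[cf.][]{moulin}. If instead $\nu(S)=\alpha\in(0,1)$, start from the indicator vector $1_S$ and raise the answers in $S$ one by one to $1+\epsilon$. For small $\epsilon$ the aggregate rises from $\alpha$ to $\alpha(1+\epsilon)<1$, so one of these changes is a manipulation.
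\end{proof}

\subsection{The Size of the Improvement}
The constant $c_1$ that we obtain is extremely small. Nevertheless, this small guaranteed gain is enough to cover the rare failures of a much bolder second step.

Let $G$ be a distribution on $\R$. Let $Q_{G,F}$ be the distribution of $X=(\vartheta+Z_1,\dots,\vartheta+Z_n)$, where $\vartheta\sim G$ and $Z_i\sim F_i$ are independent. An oracle who knows $G$ and $F$ has Bayes risk
\[
\Risk^*(G,F):=E\big(\vartheta-E[\vartheta\mid X]\big)^2
\]
per question, and no algorithm does better when the truths are drawn independently from $G$.

Call $(G,F)$ \emph{identifiable} if $Q_{G,F}$ determines it, among all distributions, up to adding a constant to $\vartheta$ and subtracting it from every $Z_i$. By the lemma of \citet{kotlarski}, this holds when the characteristic functions of $G$, $F_1$ and $F_2$ have no real zeros.

\begin{theorem}\label{thm:all}
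Let $\A$ be a weighted L-statistic that is not a weighted quantile. There are almost everywhere continuous algorithms $\B_m$, $m\ge4$, with the following properties.
\begin{enumerate}
\item[(a)] For every $m$, the algorithm $\B_m$ is safe for $\A$.
\item[(b)] Suppose that $(G,F)$ is identifiable with finite variances, that the supports of the $F_i$ have two points in common, and that $\A$ is unbiased under $F$. If $\mu_1,\dots,\mu_m$ are drawn independently from $G$, then
\[
\lim_{m\to\infty}\frac1m\,E\,\Risk_{\mu,F}(\B_m)=\Risk^*(G,F).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{pf:all}. The algorithms do not depend on $G$ or $F$, and part (a) needs none of the assumptions of part (b). Thus a user of a trimmed mean can learn the prior, the competences and the shapes of the errors without ever increasing her risk. By Theorem~\ref{thm:nothing}, a user of the median of an odd crowd cannot safely do any of this.

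\section{Estimated Competence}\label{sec:unknown}
We now let the weights depend on the data.

\subsection{Reweighted Means}
A \emph{reweighted mean} starts from the plain mean $\A^0$ and performs a fixed number $k$ of rounds. Round $t$ computes $d_i=\|X_{i\bullet}-\A^{t-1}(\XX)\|$ and sets $\A^t(\XX)=\sum_iw_iX_{i\bullet}$. The weights may be any invariant statistics that sum to one and satisfy
\begin{equation}\label{eq:weights}
w_i\ge\eta\,\Big(\frac{\min_ld_l}{d_i}\Big)^{N}
\end{equation}
for fixed $\eta>0$ and $N\ge0$. The ratio is read as $1$ when $d_i=0$.

The weights $w_i\propto d_i^{-2}$ of CATD \citep{catd} satisfy \eqref{eq:weights} with $\eta=1/n$ and $N=2$. The weights $w_i\propto\log(\sum_ld_l^2/d_i^2)$ of CRH with unnormalized squared loss \citep{crh} satisfy it with $\eta=1/(2n)$ and $N=4$. To see the latter, put $x=\min_ld_l^2/d_i^2$. The ratio of $w_i$ to the largest weight is at least $\frac{x/2}{x/2+\log(1/x)}\ge x^2/2$. In both cases, workers at distance zero, if there are any, share the weight equally.

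\begin{theorem}\label{thm:means}
For $m\ge4$, every reweighted mean $\A$ has a gauge $q$ for which $\Eb_\A^q$ dominates $\A$. The improvement is strict at every $\mu$ unless all the $F_i$ are point masses.
\end{theorem}

The proof is in Appendix~\ref{pf:means}.

\subsection{Reweighted Medians}
Let $\phi:[0,\infty)\to\R$ be differentiable, increasing, unbounded and strictly concave. Write $\ell(\ZZ)=(\|Z_{i\bullet}\|_1)_{i\le n}$. Define $\A_\phi(\XX)$ as the global minimizer of
\begin{equation}\label{eq:phi}
t\longmapsto\sum_{i=1}^n\phi\big(\|X_{i\bullet}-t\|_1\big),\qquad t\in\R^m,
\end{equation}
breaking ties by the lexicographically smallest $\ell(\XX-t)$. For $\phi(u)=\log(b+u)$ with $b>0$, this is maximum marginal likelihood for Laplace errors with a Gamma prior on each worker's competence.

\begin{theorem}\label{thm:medians}
The algorithm $\A_\phi$ is well defined, equivariant, and unbiased under symmetric noise. It returns the weighted median of each question, with the estimated weights $w_i\propto\phi'(\|X^\circ_{i\bullet}\|_1)$. If $\B$ differs from $\A_\phi$ on some rational matrix, then $\Risk_{\mu,F}(\B)>\Risk_{\mu,F}(\A_\phi)$ for some $\mu$ and some finitely supported symmetric $F_i$.
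\end{theorem}

The proof is in Appendix~\ref{pf:medians}. The theorem concerns the global minimizer, which alternating minimization need not find.

\section{Related Work}
The closest work is that of \citet{bma}. Their Theorem~4.1 characterizes improvement by an inequality between expectations. We determine for which rules one second step improves on the rule under all noise distributions at once.

Stein's paradox beyond the Gaussian case has a long history. \citet{brown66} proved inadmissibility of the best invariant estimator in general location models with a given noise distribution. \citet{cfr} obtained improvements that hold simultaneously over elliptically symmetric errors. \citet{fgrs} analyzed shrinkage under conditions on the Stein kernel or zero-bias transform of the noise. \citet{george} improved fixed weighted means of two Gaussian sources with unknown variances. Each of these results restricts the shape of the noise. We know of no earlier distribution-free domination theorem for trimmed or reweighted means, and no earlier classification of the rules that admit one.

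\citet{aurora} use replicates to approach the Bayes risk under unknown noise, and their method competes with shrunken L-statistics. Their guarantees are regret bounds. Theorem~\ref{thm:all} adds an exact guarantee at every $m$, $\mu$ and $F$, and Theorem~\ref{thm:nothing} shows when such a guarantee is impossible.

The proof of Theorem~\ref{thm:nothing} is an induction in the style of stepwise Bayes arguments \citep{hsuan,brown81}. Such arguments give admissibility in fully nonparametric problems \citep{ck,mgv}. Relatedly, \citet{gutmann} showed that Stein's paradox cannot occur when unrelated problems with finite sample spaces are combined. Here the sample space is infinite and all questions share the same noise distributions, and Theorem~\ref{thm:step} shows that the paradox does occur.

\section{Conclusion}
When the noise is unknown, whether a TD algorithm can be safely improved depends on the algorithm. A weighted L-statistic that ever averages two answers can be improved, asymptotically as far as the Bayes risk. One that always selects an answer cannot be improved on rational data.

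Our positive results establish what is possible. The constants in Algorithm~\ref{alg:eb} are far too conservative for practice, and we do not claim that $\B_m$ is efficient. Two theoretical questions also remain. One is whether a highly discontinuous algorithm can dominate the median on irrational data. The other concerns rules \eqref{eq:L} whose set function $\nu$ is monotone but does not come from weights. The proofs of Theorems~\ref{thm:step} and~\ref{thm:all} cover these whenever $\nu$ takes a value in $(0,1)$, which leaves the voting rules that are not weighted.

\appendix
\section{Three Lemmas}
The first lemma gives both impossibility results.

\begin{lemma}\label{lem:rank}
Let $\A$ be equivariant and map $\Lambda=(h\mathbb Z)^{n\times m}$ into $(h\mathbb Z)^m$, where $h>0$. Suppose that a map $\operatorname{rk}$ from $\Lambda$ to a well-ordered set satisfies:
\begin{enumerate}
\item[(a)] $\operatorname{rk}(\ZZ^\circ)<\operatorname{rk}(\ZZ)$ whenever $\A(\ZZ)\ne0$;
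\item[(b)] for every $\YY\in\Lambda$ there is a function $H(\ZZ)=\sum_{i,j}H_i(Z_{ij})$ such that $H(\ZZ)\le H(\YY)$ implies $\operatorname{rk}(\ZZ)\le\operatorname{rk}(\YY)$.
\end{enumerate}
If $\B\ne\A$ somewhere on $\Lambda$, then $\Risk_{\mu,F}(\B)>\Risk_{\mu,F}(\A)$ for some $\mu\in(h\mathbb Z)^m$ and distributions of the form $F_i(\{z\})\propto\epsilon^{H_i(z)}$ on $h\mathbb Z\cap[-M,M]$.
\end{lemma}
\begin{proof}
Let $g=\B-\A$. Among the $\XX\in\Lambda$ with $g(\XX)\ne0$, choose one that minimizes $\operatorname{rk}(\XX^\circ)$. Put $\mu=\A(\XX)$ and $\YY=\XX^\circ$. Take $H$ from (b) and $M\ge h+\max|Y_{ij}|$. The risk difference is a positive multiple of the finite sum
\[
\sum_{\ZZ}\epsilon^{H(\ZZ)-H(\YY)}\Big(2\langle\A(\ZZ),g(\ZZ+\mu)\rangle+\|g(\ZZ+\mu)\|^2\Big).
\]
Consider a term with $H(\ZZ)\le H(\YY)$. If $\A(\ZZ)=0$, it is nonnegative. Otherwise
\[
\operatorname{rk}\big((\ZZ+\mu)^\circ\big)=\operatorname{rk}(\ZZ^\circ)<\operatorname{rk}(\ZZ)\le\operatorname{rk}(\YY),
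\]
so $g(\ZZ+\mu)=0$ by minimality, and the term vanishes. The term $\ZZ=\YY$ equals $\|g(\XX)\|^2>0$. The terms with $H(\ZZ)>H(\YY)$ tend to zero as $\epsilon\to0$.
\end{proof}

The second lemma takes the place of Stein's identity.

\begin{lemma}\label{lem:perm}
Let $m\ge4$, $r,b>0$ and $\theta\perp\vec1$. Let $e$ be a uniformly random permutation of a fixed vector of norm $\rho$ that is orthogonal to $\vec1$. Put $y=\theta+e$, $v=\sqrt{\|y\|^2+r^2}$, $R=\sqrt{\|\theta\|^2+r^2}$, and $I=E\frac{\langle e,y\rangle}{v(v+b)}$. Then $I\ge-\rho^2/b^2$. If $R+b\ge14\rho$, then
\[
I\ge\frac{\rho^2}{12(R+\rho)(R+b)}.
\]
\end{lemma}
\begin{proof}
By symmetry $Ee=0$ and $Eee^\top=\rho^2P/(m-1)$. Hence $z=\langle e,\theta\rangle/R$ has $Ez=0$ and $Ez^2\le\rho^2/3$. Let $\varphi$ be the angle between $(y,r)$ and $(\theta,r)$ in $\R^{m+1}$. Then
\[
\frac{\langle e,y\rangle}v=v-R\cos\varphi,\qquad z=v\cos\varphi-R,\qquad\rho^2=v^2+R^2-2vR\cos\varphi.
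\]
Substituting these gives the identity
\[
\frac{\langle e,y\rangle}{v(v+b)}-\frac z{R+b}=\frac{(1-\cos\varphi)(v+R)(v+R+b)-\rho^2}{(v+b)(R+b)},
\]
which proves the first bound.

For the second, use
\[
1-\cos\varphi\ge\tfrac12\sin^2\varphi=\frac{\rho^2-z^2}{2v^2},\qquad(v+R)(v+R+b)\ge(4R+b)v,\qquad|v-R|\le\rho.
\]
With $W=R+b$ we obtain
\[
I\ge\frac{\rho^2}W\left[\frac{3R+W}{3(R+\rho)(W+\rho)}-\frac1{W-\rho}\right]
=\frac{\rho^2}W\cdot\frac{W^2-4W\rho-6R\rho-3\rho^2}{3(R+\rho)(W^2-\rho^2)}.
\]
Since $R\le W$ and $\rho\le W/14$, the last numerator is at least $53W^2/196\ge W^2/4$.
\end{proof}

The third lemma is a standard polyhedral error bound \citep[cf.][]{hoffman}. Call a map \emph{piecewise linear} if it is linear on each of finitely many closed polyhedral cones that cover its domain. Let $\mathcal F$ be the class of nonnegative functions that lie between two positive multiples of a piecewise linear function. This class contains all norms. It is closed under sums, maxima, minima, and precomposition with piecewise linear maps.

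\begin{lemma}\label{lem:PL}
If $f,g\in\mathcal F$ and $f$ vanishes wherever $g$ does, then $f\le Cg$ for some constant $C$.
\end{lemma}
\begin{proof}
We may assume that $f$ and $g$ are linear on the same finitely many polyhedral cones. Each cone has finitely many generators. Choose $C$ so that the inequality holds on all of them.
\end{proof}

\section{Proofs}
\subsection{Theorem~\ref{thm:nothing}}\label{pf:nothing}
\begin{proof}
Choose $\tau\in(0,1)$ strictly between $\max\{w(S):\nu(S)=0\}$ and $\min\{w(S):\nu(S)=1\}$. A small change of $w$ preserves these strict inequalities, so we may assume that every $w_i>0$. Put
\[
H_i(z)=w_i\big((1-\tau)z_++\tau(-z)_+\big).
\]
The right derivative of $t\mapsto\sum_iH_i(x_i-t)$ is $\tau-w(\{i:x_i>t\})$. It is negative for $t<a(x)$ and positive for $t\ge a(x)$. So $a(x)$ is the unique minimizer, and it is one of the $x_i$.

Choose a rational $h$ such that $\B\ne\A$ somewhere on $\Lambda$, and set $\operatorname{rk}(\ZZ)=H(\ZZ)=\sum_{i,j}H_i(Z_{ij})$. The sublevel sets of $H$ in $\Lambda$ are finite, so its values are well ordered. Condition (a) of Lemma~\ref{lem:rank} is the uniqueness just shown, and (b) is trivial. For the median of an odd number of workers, take $w_i=1/n$ and $\tau=1/2$.
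\end{proof}

\subsection{Proposition~\ref{prop:gauge}}\label{pf:gauge}
\begin{proof}
Let $p=(m!)^{-n}$, $K=2\cdot10^5C^9/p$ and $c=p/(4\cdot10^4C^5K)$. Then
\[
\kappa:=c\left(\frac p{72C^5K}-256c-\frac{1350C^4}{K^2}\right)>0.
\]
Fix $\mu$, and put $\theta=P\mu$ and $T=\|\theta\|$. Given its orbit $\cO$, the noise is uniform on $\cO$, and every member has probability at least $p$. We bound the conditional risk difference. It is zero if $\bar q=0$, so assume $\bar q>0$.

For $\ZZ\in\cO$, let $\Delta(\ZZ)$ be the loss of $\Eb_\A^q$ minus the loss of $\A$, averaged over the permutations of the columns of $\ZZ$. The conditional risk difference is the mean of $\Delta$ over $\cO$. Column permutations fix $q$, $r$ and $\rho$, and permute $e=P\A(\ZZ)$. Also $y=\theta+e$ is orthogonal to $\vec1$. Hence $\Delta=0$ when $q=0$. Otherwise, in the notation of Lemma~\ref{lem:perm} with $b=Kr$,
\begin{equation}\label{eq:Delta}
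\Delta\le-2cq^2I+c^2q^4\,E(v+b)^{-2}.
\end{equation}
Call $\ZZ$ \emph{hidden} if $q>0$ and $T+Kr<14Cs$. Since $K\ge14C^2$, a hidden matrix has $r<s/C$.

Suppose that $q>0$ and $\ZZ$ is not hidden. Then $R+b\ge14Cs\ge14\rho$, so $v+b\ge(R+b)/2\ge(T+s)/4$. Since $R\le T+2s$, we also have $R+\rho\le3C(T+s)$ and $R+b\le4K(T+s)$. The second bound of Lemma~\ref{lem:perm} gives
\begin{equation}\label{eq:visible}
(T+s)^2\Delta\le16c^2\bar q^{\,4}-\frac{c\,q^2\rho^2}{72CK}.
\end{equation}
Suppose that $\ZZ$ is hidden. Then $T+s\le15Cs$. The first bound of Lemma~\ref{lem:perm}, together with \eqref{eq:Delta} and $q\le\lambda r\le2s$, gives
\begin{equation}\label{eq:hidden}
(T+s)^2\Delta\le225C^2s^2\cdot\frac{\lambda^2}{K^2}\big(2cC^2s^2+4c^2s^2\big)\le\frac{1350\,c\,C^4}{K^2}\lambda^2s^4.
\end{equation}

If $\cO$ has no hidden member, then (G1) and \eqref{eq:visible} show that the mean of $(T+s)^2\Delta$ is at most $-\kappa\bar q^{\,4}$.

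If $\cO$ has a hidden member, then (G2) applies. The member it provides has $r\ge q/\lambda\ge s/C$, so it is not hidden, and it has $q^2\rho^2\ge\lambda^2s^4/C^4$. Note that $\bar q^{\,4}\le16\lambda^2s^4$. By \eqref{eq:visible} and \eqref{eq:hidden}, the mean of $(T+s)^2\Delta$ is at most $-\kappa\lambda^2s^4\le-\kappa\bar q^{\,4}/16$.

It remains to compare $\bar q^{\,4}/(T+s)^2$ with $q^4/v^2$ at any member of $\cO$ with $q>0$. There $s\le Cr\bar q/q$. This is immediate if $r>s/C$, and otherwise follows from (G2), because $\lambda\ge q/r$. Hence
\[
T+s\le\|y\|+\rho+s\le v+2Cs\le3C^2v\,\bar q/q,
\]
and so $\bar q^{\,4}/(T+s)^2\ge q^4/(9C^4v^2)$. The claim follows with $c_1=\kappa/(144C^4)$.
\end{proof}

\subsection{Theorem~\ref{thm:step}}\label{pf:step}
\begin{proof}
Fix $S$ with $\alpha:=\nu(S)\in(0,1)$.

\paragraph{Two groups.} Let $a_1(x)$ be the rule \eqref{eq:L} applied to the answers of $S$, with the set function $V\mapsto\nu(V)/\alpha$. Let $a_2(x)$ be the rule applied to the answers of $S^c$, with $V\mapsto(\nu(S\cup V)-\alpha)/(1-\alpha)$. Define
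\[
f=a_1-a_2,\qquad u_1=a_1-\min_{S}x_i,\qquad u_2=\max_{S^c}x_i-a_2,\qquad\gamma=\min_Sx_i-\max_{S^c}x_i.
\]
All four are unchanged by adding a constant to $x$, and $\gamma=f-u_1-u_2$. By \eqref{eq:L},
\begin{equation}\label{eq:blocks}
a(x)=\alpha a_1(x)+(1-\alpha)a_2(x)\qquad\text{whenever }\gamma(x)\ge0.
\end{equation}
For a set $U$ of three columns, define its \emph{margin} as $\min_Uf-\max_Uu_1-\max_Uu_2$ and its \emph{spread} as $\max_Uf-\min_Uf$. If the margin is nonnegative, \eqref{eq:blocks} applies to all three columns.

A \emph{swap} $\sigma$ exchanges the entries of all workers in $S$ between two columns. It is a shuffle. A \emph{move} replaces $\XX$ by $\sigma(\XX^\circ)$ for some swap $\sigma$.

Consider a move on two columns of a triple with nonnegative margin, and let their $f$-values be $f'$ and $f''$. In $\XX^\circ$, each column of the triple has $a=0$, and hence $a_1=(1-\alpha)f$ and $a_2=-\alpha f$. So the move replaces the two $f$-values by
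\begin{equation}\label{eq:move}
\alpha f'+(1-\alpha)f''\qquad\text{and}\qquad(1-\alpha)f'+\alpha f''.
\end{equation}
It does not change $\max_Uu_1$ or $\max_Uu_2$, so the margin does not decrease. By \eqref{eq:blocks}, the two new columns have aggregates $\pm\alpha(1-\alpha)(f'-f'')$. In particular,
\begin{equation}\label{eq:error}
\rho>0\text{ after the move, provided that }f'\ne f''.
\end{equation}

\paragraph{The gauge.} Define
\begin{align*}
q_0(\XX)&=\max_U\big(\min\{\operatorname{margin}(U),\operatorname{spread}(U)\}\big)_+,\\
q_{t+1}(\XX)&=\max\Big\{q_t(\XX),\ \max_\sigma\min\big\{q_t(\sigma(\XX^\circ)),\,\rho(\sigma(\XX^\circ))\big\}\Big\}\qquad(t=0,1).
\end{align*}
These statistics are continuous and invariant. Since $a$ is piecewise linear, they belong to $\mathcal F$, as do $\rho$, $r$ and $s$.

If $r(\XX)=0$, the columns of $\XX$ differ only by constants. Then $\XX^\circ$ has identical columns, swaps do not change it, and $q_2(\XX)=0$. By Lemma~\ref{lem:PL}, some positive multiple $q$ of $q_2$ satisfies $q\le r$. Likewise $s=0$ implies $\rho=0$, so $\rho\le Cs$ for some $C$. Let
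\[
\Psi(\ZZ)=\max\big\{\min(q(\ZZ'),\rho(\ZZ')):\ZZ'\text{ is a shuffle of }\ZZ\big\}.
\]
Then $\Psi\in\mathcal F$ is continuous and constant on orbits.

\paragraph{Condition (G1).} We first show that if $q_t(\XX)>0$, then some move produces a matrix with $q_t>0$ and $\rho>0$.

For $t=0$, take a triple with positive margin and spread, and let its $f$-values be $f_1\le f_2\le f_3$. If $f_1<f_2$, move the first two columns. By \eqref{eq:move} their new values are below $f_3$. If $f_1=f_2$, move the last two. Their new values are above $f_1$. In both cases the margin and the spread remain positive, and \eqref{eq:error} applies. The statement for $t+1$ follows from the statement for $t$, the definition of $q_{t+1}$, and $q_{t+1}\ge q_t$.

Now let $q(\ZZ)>0$. If $\rho(\ZZ)>0$, then $\Psi(\ZZ)>0$. If $\rho(\ZZ)=0$, then $\ZZ$ and $\ZZ^\circ$ differ by the same constant in every entry. So $\sigma(\ZZ)$ and $\sigma(\ZZ^\circ)$ have the same $q$ and $\rho$, and again $\Psi(\ZZ)>0$. Lemma~\ref{lem:PL} gives $q\le C\Psi$, which is (G1).

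\paragraph{Condition (G2).} Let $\Gamma(\XX)=\max_j(-\gamma(X_{\bullet j}))_+$. If $\XX'$ is obtained from $\XX$ by a fixed sequence of at most two moves, then $|\gamma(X'_{\bullet l})-\gamma(X_{\bullet j})|$ vanishes when $r(\XX)=0$. By Lemma~\ref{lem:PL} it is at most $C_1r(\XX)$, with one constant for all such sequences and all $j,l$. If $q(\XX)>0$, some such $\XX'$ has $q_0>0$, and hence has a column with $\gamma>0$. Therefore
\begin{equation}\label{eq:Gamma}
q>0\quad\Longrightarrow\quad\Gamma\le C_1r.
\end{equation}
We next claim that
\begin{equation}\label{eq:claim}
r=\Gamma=0\ \text{ and }\ s>0\quad\Longrightarrow\quad\Psi>0.
\end{equation}
Under this hypothesis $Z_{ij}=\beta_i+t_j$, where $\gamma(\beta)\ge0$ and $t$ is not constant. Choose $j,l$ such that $t_l<t_j$ are consecutive distinct values of $t$, and put $L=t_j-t_l$. Let $\ZZ'$ be obtained by swapping these two columns.

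Column $l$ of $\ZZ'$ is $\beta+t_l\vec1+L1_S$. By \eqref{eq:blocks} its aggregate is $a(\beta)+t_l+\alpha L$, which differs from the aggregate of every untouched column. Thus $\rho(\ZZ')>0$.

Since $m\ge4$, there are two untouched columns. Together with column $l$ they form a triple with margin $\gamma(\beta)\ge0$, whose $f$-values exceed $f(\beta)$ by $(L,0,0)$. Move its first and second columns, and then its first and third. By \eqref{eq:move}, the excesses become
\[
\big(\alpha L,\ (1-\alpha)L,\ 0\big)\qquad\text{and then}\qquad\big(\alpha^2L,\ (1-\alpha)L,\ \alpha(1-\alpha)L\big).
\]
Both moves give $\rho>0$, by \eqref{eq:error}. The final triple has positive margin and spread. Hence $q_2(\ZZ')>0$, which proves \eqref{eq:claim}.

By \eqref{eq:claim} and Lemma~\ref{lem:PL}, $s\le C_2(r+\Gamma+\Psi)$. Enlarge $C$ so that $C\ge2C_2(1+C_1)$. If $q>0$ and $r\le s/C$, then \eqref{eq:Gamma} yields $\Psi\ge s/(2C_2)\ge s/C$. Since $\lambda\le1$, this gives (G2).

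\paragraph{Strictness.} Suppose that $z\ne z'$ lie in the support of every $F_i$. The matrix whose rows all equal $(z,z',\dots,z')$ is in the support of the noise, and it satisfies the hypothesis of \eqref{eq:claim}. By continuity, $\Pr(\Psi>0)>0$. By invariance of the noise under shuffles, $\Pr(q>0)>0$. Proposition~\ref{prop:gauge} completes the proof.
\end{proof}

\subsection{Theorem~\ref{thm:all}}\label{pf:all}
\begin{proof}
It suffices to treat $m\ge m_0$, for an $m_0$ that depends only on the rule. For smaller $m$ we use Theorem~\ref{thm:step}.

\paragraph{Candidate corrections.} Fix a countable set of continuous, compactly supported functions $g_0$ on $\R^n$ that is uniformly dense among all such functions. For each $g_0$, take every positive integer $M$ such that $|g_0|\le M$ and $|a|\le M/2$ on the support of $g_0$, and form
\[
g=g_0-\operatorname{sgn}(a)\min\{M,(2|a|-M)_+\}.
\]
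Enumerate these functions as $g_1,g_2,\dots$. Each is continuous and bounded by its $M$. It equals $-M$ where $a\ge M$, and $M$ where $a\le-M$.

For arbitrary distributions $G,F$, let $X=\vartheta\vec1+Z$ and $X'=\vartheta\vec1+Z'$ share the truth $\vartheta\sim G$ and have independent noise. Define
\[
\cD(g;G,F)=E\Big[\big(a(X)-a(X')\big)\big(g(X)-g(X')\big)+g(X)^2\Big].
\]
If $|a(X)-a(X')|>2M$, the product is nonpositive. So the integrand is continuous and at most $5M^2$. Hence $\cD\le5M^2$, and $\cD$ is upper semicontinuous under weak convergence of $(G,F)$. When $F$ has finite variances,
\[
\cD(g;G,F)=2\operatorname{Cov}(a(Z),g(X))+Eg(X)^2.
\]

Take $m'$ questions whose truths have empirical distribution $G'$. To \emph{apply} $g$ to them means to add $g(X_{\bullet j})-\bar g$ to each aggregate, where $\bar g$ is the mean of $g(X_{\bullet j})$ over these questions. The errors $a(Z_{\bullet j})$ are independent with a common mean, and $\sum_j(g(X_{\bullet j})-\bar g)^2\le\sum_jg(X_{\bullet j})^2$. So the risk increases by at most
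\begin{equation}\label{eq:apply}
2(m'-1)\operatorname{Cov}(a(Z),g(X))+m'Eg(X)^2\le(m'-1)\,\cD(g;G',F)+M^2,
\end{equation}
where the moments are taken under $(G',F)$.

\paragraph{The algorithm.} Let $N=\lfloor\sqrt m\rfloor$, $m'=m-4N$ and $\delta=m^{-1/8}$. Let $O_1,O_2,\dots$ list the lower orthants of $\R^n$ with rational corners.
\begin{enumerate}
\item Choose $N$ disjoint blocks of four questions uniformly at random. Together they form the \emph{pilot}. On each block use the four-question algorithm of Theorem~\ref{thm:step}. Call a block \emph{active} if it has $q^4/v^2\ge1/m$.
\item Let $\hat Q$ be the empirical distribution of the pilot columns. Let $\mathcal C$ be the set of all $(\tilde G,\tilde F)$ such that $|Q_{\tilde G,\tilde F}(O_k)-\hat Q(O_k)|\le\delta$ for all $k\le m$.
\item Among the $g_k$ with $k\le m$ and $M\le m^{1/4}$, let $\hat g$ be the first that minimizes $\sup_{\mathcal C}\cD(g_k;\cdot)$.
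\item If $\mathcal C$ is nonempty, this minimum is at most $-m^{-1/4}$, and at least two blocks are active, apply $\hat g$ to the other $m'$ questions. Otherwise use $\A$ on them.
\end{enumerate}
Let $\B_m$ be the average of the output over the choice of blocks. By Jensen's inequality, it suffices to bound the risk of the randomized version. The choice of $\hat g$ depends on finitely many counts, and $q^4/v^2$ is continuous and homogeneous of degree two. So $\B_m$ is measurable and continuous almost everywhere.

\paragraph{Part (a).} Fix $\mu$ and $F$, and let $G'$ be the empirical distribution of the truths outside the pilot. Say that the pilot \emph{fails} if $(G',F)\notin\mathcal C$.

We use the inequality of \citet{hoeffding}: a mean of $k$ variables in $[0,1]$, independent or sampled without replacement, deviates from its expectation by more than $t$ with probability at most $2e^{-2kt^2}$. For each orthant, apply it with $t=\delta/3$ to all $m$ columns, and then to the pilot as a sample from those columns. Removing the pilot changes the empirical distribution of the truths by at most $4N/m\le\delta/3$ in total variation. So for large $m$, uniformly in $\mu$ and $F$, the pilot fails with probability at most
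\[
\xi_m:=4m\exp(-m^{1/4}/2).
\]

Let $\pi$ be the probability that a given block is active. By Proposition~\ref{prop:gauge}, Step~1 reduces the risk by at least $c_1N\pi/m$, where $c_1$ does not depend on $m$.

Two of the blocks are distributed as two independent blocks conditioned to be disjoint. For large $m$ that event has probability at least $1/2$, so both blocks are active with probability at most $2\pi^2$. Therefore
\[
\Pr(\text{the pilot fails and $\hat g$ is applied})\le\min\{\xi_m,N^2\pi^2\}\le\sqrt{\xi_m}\,N\pi.
\]

The noise outside the pilot is independent of the pilot, so \eqref{eq:apply} holds conditionally on the pilot. If the pilot does not fail, applying $\hat g$ changes the risk by at most $-(m'-1)m^{-1/4}+m^{1/2}\le0$. In every case the change is at most $5m^{3/2}$. The total risk difference is thus at most
\[
N\pi\big(5m^{3/2}\sqrt{\xi_m}-c_1/m\big).
\]
This is nonpositive for all $m\ge m_0$, whatever $\mu$ and $F$ are.

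\paragraph{Part (b).} We first show that for each candidate $g$,
\begin{equation}\label{eq:usc}
Q_{G^t,F^t}(O_k)\to Q_{G,F}(O_k)\text{ for all }k\quad\Longrightarrow\quad\limsup_t\cD(g;G^t,F^t)\le\cD(g;G,F).
\end{equation}
The hypothesis implies weak convergence. Moving a constant from the truth to the noise changes neither $Q$ nor $\cD$, so assume that each $G^t$ has median zero. Then $(G^t)$ is tight, by the symmetrization inequalities, because $G^t$ is a convolution factor of a member of a tight family. Since $Z_i=X_i-\vartheta$, each $(F^t_i)$ is tight as well. Every subsequential limit induces $Q_{G,F}$, so by identifiability it is a shift of $(G,F)$. Upper semicontinuity gives \eqref{eq:usc}.

Since $\A$ is unbiased, $\cD(g;G,F)=E(a(X)+g(X)-\vartheta)^2-Ea(Z)^2$. The candidates are dense in $L^2(Q_{G,F})$, because $M^2\Pr(|a(X)|>M/2)\to0$. Hence
\[
\cD^*:=\inf_k\cD(g_k;G,F)=\Risk^*(G,F)-Ea(Z)^2.
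\]
If $\cD^*=0$, part (a) gives the required upper bound on the risk. Otherwise fix $\epsilon\in(0,-\cD^*)$.

The pilot columns are now independent draws from $Q_{G,F}$, so $(G,F)\in\mathcal C$ except with probability at most $\xi_m$. On this event every member of $\mathcal C$ is within $2\delta$ of $Q_{G,F}$ on $O_1,\dots,O_m$. By \eqref{eq:usc}, for all large $m$,
\[
\cD(\hat g;G,F)\le\sup_{\mathcal C}\cD(\hat g;\cdot)\le\cD^*+\epsilon.
\]
The blocks are independent, and each is active with probability tending to $\Pr(q>0)>0$. So $\hat g$ is applied with probability tending to one.

Average \eqref{eq:apply} over the remaining truths, using that $\cD$ is linear in $G'$. The event $(G,F)\notin\mathcal C$ contributes at most $5m^{3/2}\xi_m\to0$, and Step~1 does not increase the risk. Thus
\[
\limsup_m\frac1mE\,\Risk_{\mu,F}(\B_m)\le Ea(Z)^2+\cD^*+\epsilon=\Risk^*(G,F)+\epsilon.
\]
The Bayes risk is a lower bound for every algorithm, so the limit is $\Risk^*(G,F)$.
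\end{proof}

\subsection{Theorem~\ref{thm:means}}\label{pf:means}
\begin{proof}
The algorithm is equivariant, and $\rho\le s$ by convexity. Fix an orbit with $s>0$. Write $u_i=PZ_{i\bullet}$, and label the workers so that $\|u_1\|=s$.

Let $z_1\ge\dots\ge z_m$ be the entries of $u_1$. Their range is at least $s/\sqrt m$, and one of $z_2-z_m$ and $z_1-z_{m-1}$ is at least half the range. Assume it is the first. The other case is the same with all signs reversed.

Choose a shuffle $\ZZ'$ in which every row has its maximum in column~1, row~1 has $z_2$ and $z_m$ in columns 2 and~3 after centering, and $u_{22}\le u_{23}$. For this shuffle,
\begin{equation}\label{eq:aligned}
r\ge\frac{z_2-z_m}{\sqrt2}\ge\frac s{3\sqrt m},\qquad u_{i1}\ge\frac{\|u_i\|}m\quad\text{for all }i.
\end{equation}
The second inequality holds because a centered vector with maximum $M$ has squared norm at most $m(m-1)M^2$.

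Let $\omega$ be $\sqrt m$ times the range of the row means. It is invariant and constant on orbits. Put $D=2s+\omega$, so that $d_i\le D$ in every round. Let $\epsilon_t=\sum_iw_iu_{i1}$ be the first coordinate of $P\A^t(\ZZ')$. Then $\epsilon_0\ge s/(mn)$, and in round $t$ there are two cases.
\begin{itemize}
\item If $\min_ld_l\ge\epsilon_{t-1}/2$, then \eqref{eq:weights} for worker~1 gives $\epsilon_t\ge\eta\,(\epsilon_{t-1}/(2D))^Ns/m$.
\item Otherwise a nearest worker $l$ has $u_{l1}\ge\epsilon_{t-1}/2$ and weight at least $\eta$, so $\epsilon_t\ge\eta\,\epsilon_{t-1}/2$.
\end{itemize}
By induction, $\rho(\ZZ')\ge\epsilon_k\ge\kappa s(s/D)^L$, where $\kappa,L>0$ depend only on $m,n,k,\eta,N$.

Define $q=r\,(r/(r+\omega))^L$, with $q=0$ when $r=0$. On the orbit, $\lambda\le(2s/D)^L$ and $\bar q\le2s(2s/D)^L$. By \eqref{eq:aligned}, $q(\ZZ')\ge(3\sqrt m)^{-L-1}s(s/D)^L$. This proves (G1), and the bound on $q$ required in (G2).

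If some member of the orbit has $r\le s/2$, then every $\|u_i\|\ge s/2$, and \eqref{eq:aligned} gives $\rho(\ZZ')\ge s/(2m)$. This completes (G2).

If some $F_i$ is not a point mass, then $\Pr(s>0)>0$, and hence $\Pr(q>0)>0$. Now apply Proposition~\ref{prop:gauge}.
\end{proof}

\subsection{Theorem~\ref{thm:medians}}\label{pf:medians}
\begin{proof}
Write $\Phi(\ell)=\sum_i\phi(\ell_i)$ and $w(\ell)=(\phi'(\ell_i))_{i\le n}$, which is a positive vector. By strict concavity,
\begin{equation}\label{eq:concave}
\ell'\ne\ell\ \text{ and }\ \langle w(\ell),\ell'\rangle\le\langle w(\ell),\ell\rangle\quad\Longrightarrow\quad\Phi(\ell')<\Phi(\ell).
\end{equation}
The objective \eqref{eq:phi} is continuous and coercive, so it has a minimizer $t$. Put $\ell=\ell(\XX-t)$. By \eqref{eq:concave}, $t$ minimizes $t'\mapsto\langle w(\ell),\ell(\XX-t')\rangle$, and every minimizer $t'$ of this function has $\ell(\XX-t')=\ell$.

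These minimizers form a product of intervals of weighted medians. Since $|X_{1j}-t'_j|$ is not constant on a nondegenerate interval, every interval is a single point, and this point is one of the answers to its question. Consequently \eqref{eq:phi} has finitely many minimizers, and each is determined by its vector $\ell$. So $\A_\phi$ is well defined, has the stated form, and preserves lattices. It is equivariant and odd, hence unbiased under symmetric noise.

Choose a rational $h$ such that $\B\ne\A_\phi$ somewhere on $\Lambda$. Let $\operatorname{rk}(\ZZ)$ be the pair $(\Phi(\ell(\ZZ)),\ell(\ZZ))$, ordered lexicographically. Since $\phi$ is unbounded, each value has finitely many predecessors. Condition (a) of Lemma~\ref{lem:rank} holds because $\A_\phi(\ZZ)$ is the unique minimizer of $t\mapsto\operatorname{rk}(\ZZ-t)$. By \eqref{eq:concave}, condition (b) holds with $H_i(z)=\phi'(\|Y_{i\bullet}\|_1)\,|z|$. These functions are even, so the resulting $F_i$ are symmetric.
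\end{proof}

\end{document}
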